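\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\mc}{\mathsf{c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{On Cycling of Diverging Summands in Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

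\begin{document}
\maketitle

\begin{abstract}
When a tensor is approximated by a sum of $r$ rank-one tensors, the summands often grow without bound while their sum stays bounded.
In 2018, McClatchey asked whether such summands settle into a fixed configuration, up to scale, or whether they cycle.
We show that under alternating least squares they can cycle, and that no genericity assumption excludes this.
For every order at least three and every $r\ge6$, there are open sets of targets and of starting points on which the normalized summands after $k$ sweeps approach a nonconstant periodic function of $\log k$.
For larger $r$, every smooth flow on a closed manifold occurs in the same way, up to a constant change of speed and an arbitrarily small $C^1$ perturbation.
In particular, the summands can move chaotically on an open set of problems.
In these runs the error does not approach its infimum. We also give a $3\times3\times3$ target for which it does and the summands still cycle.
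\end{abstract}

\section{Introduction}\label{sec:intro}

Convergence proofs for descent methods commonly rest on the {\L}ojasiewicz gradient inequality, following Absil, Mahony, and Andrews \cite{AMA}.
These proofs need a cluster point, and in low-rank tensor approximation there may be none.

Let $\T\in\R^{n_1}\otimes\dots\otimes\R^{n_N}$, with $N\ge3$.
A parameter $\x$ is a list of $N$ factor matrices of sizes $n_i\times r$.
The tensor product of their $j$th columns is the \emph{summand} $\X^j$, and one tries to minimize the Euclidean error $\|\T-\tau(\x)\|$, where $\tau(\x)=\X^1+\dots+\X^r$.
The standard method is alternating least squares (ALS).
One \emph{sweep} of ALS minimizes the error exactly over the first factor matrix, then over the second, and so on.
We write $\x_k$ and $\X_k^j$ for the parameter and the summands after $k$ sweeps.

For $r=1$, ALS converges \cite{WC,Usch15}.
For $r\ge2$, convergence is known near nondegenerate minimizers \cite{Usch12}, near orthogonal or incoherent decompositions \cite{HINW}, and under boundedness or rank assumptions on the iterates \cite{EHK,Yang}.
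However, a minimizer need not exist, and then some summands of any minimizing sequence diverge \cite{dSL,KDS}.
The geometry of diverging summands is studied in \cite{Paatero,SdL}, and the associated slow progress of iterative methods in \cite{Mohl,MYB}.

McClatchey \cite{McC} asked whether diverging summands keep a steady configuration and change only in scale, or whether they pass through different configurations forever.
He proved a convergence theorem at essential singularities of bounded rational functions, and argued from it that a steady configuration is the likely outcome for a line search method.
For gradient flow this expectation is correct.
The normalized parameter converges by a theorem of Grandjean \cite{Gra}.
Moreover, Do, Jentzen, and Kuckuck \cite{DJK} recently showed that a gradient trajectory of a polynomial enters and leaves a semialgebraic set only finitely often, so every normalized summand has a limit.

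We show that ALS behaves very differently.
Coordinate descent has long been known to cycle on specially built functions \cite{Powell}, and one could hope that any such behavior of ALS is confined to exceptional targets or exceptional starting points.
Our results rule this out.
We know of no earlier example of cycling of unmodified ALS that survives all small perturbations of the target.

\begin{definition}\label{def:follow}
Let $W$ be a $C^1$ vector field on a closed manifold $M$.
A run of ALS \emph{follows $W$ with growth $k^\omega$} if the following hold.
\begin{enumerate}
\item Every least squares problem in the run has a unique solution, and $\tau(\x_k)$ converges.
\item There are $r_0\le r$, $a>0$, a solution $\chi$ of $\dot\chi=W(\chi)$, and $C^1$ maps $\Psi^1,\dots,\Psi^{r_0}$ from $M$ to the nonzero rank-one tensors, such that
\[
\X^j_k=k^\omega\bigl(\Psi^j(\chi(\log k))+O(k^{-a})\bigr),\qquad j\le r_0 .
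\]
The remaining summands converge.
\item The map $(\Psi^j/\|\Psi^j\|)_{j\le r_0}$ is an embedding of $M$.
\end{enumerate}
\end{definition}

The third condition says that normalization hides none of the motion.
Since $\log(k+1)-\log k\to0$, it implies that the set of cluster points of the normalized summands $(\X^j_k/\|\X^j_k\|)_{j\le r_0}$ is homeomorphic to the forward limit set of $\chi$.

\begin{theorem}\label{thm:cycle}
Let $N\ge3$, $r\ge6$, and $n_1,\dots,n_N\ge r$.
There are nonempty open sets $\mathbf T$ of targets and $\mathbf X$ of parameters such that, for every $\T\in\mathbf T$ and $\x_0\in\mathbf X$, ALS follows a nowhere vanishing vector field on the circle with growth $k^2$.
In particular, the normalized summands accumulate on a closed curve.
\end{theorem}

With more summands, the circle can be replaced by any closed manifold.

\begin{theorem}\label{thm:universal}
Let $W$ be a smooth vector field on a closed manifold $M$, and let $\U$ be a $C^1$ neighborhood of $W$.
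There are integers $d,r_0\ge1$ and a number $\nu>0$ with the following property.
For all $N\ge3$, $r\ge r_0$, and $n_1,\dots,n_N\ge r$, there are nonempty open sets $\mathbf T$ and $\mathbf X$ such that, for every $\T\in\mathbf T$ and $\x_0\in\mathbf X$, ALS follows $\nu\widetilde W$ with growth $k^d$ for some $\widetilde W\in\U$.
\end{theorem}

\begin{corollary}\label{cor:anosov}
Suppose that $M$ is connected and $W$ generates an Anosov flow.
Then $\mathbf T$ and $\mathbf X$ can be chosen so that, for every $\T\in\mathbf T$ and every orbit of $W$, some $\x_0\in\mathbf X$ gives normalized summands whose cluster set is homeomorphic to the forward limit set of that orbit.
\end{corollary}

For the geodesic flow of a closed hyperbolic surface, each target in $\mathbf T$ thus has runs that accumulate on circles and runs that fill a three-dimensional manifold.

In these results the limit of $\tau(\x_k)$ is not optimal (Remark~\ref{rem:notopt}).
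The question in \cite{McC} was raised for minimizing sequences of ill-posed problems.
The same method settles that case too, though for a particular target.

\begin{theorem}\label{thm:three}
Let $r=3$. There are a target $\T\in\R^{3\times3\times3}$ with no best approximation and a nonempty open set of starting points from which $\|\T-\tau(\x_k)\|=O(k^{-1/2})$ and ALS follows a nowhere vanishing vector field on the circle with growth $k^{1/2}$.
\end{theorem}

The proofs are organized as follows.
\begin{itemize}
\item Sections~\ref{sec:nodes} and~\ref{sec:sweep} describe diverging summands by interpolation nodes that collide. In these coordinates a sweep extends smoothly across the collision.
\item Sections~\ref{sec:track} and~\ref{sec:model} show that the rescaled nodes obey a differential equation in the time $\log k$, and that the target lets us prescribe a nearly arbitrary polynomial in this equation.
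\item Section~\ref{sec:examples} constructs equations with the required attractors.
\end{itemize}

Several ingredients are borrowed.
Limits of interpolation at coalescing nodes are classical \cite{dBR}, as is the relation between degenerations of algebras and tensors of minimal border rank \cite{BL}.
The separation of block coordinate descent into a fast approach to a valley and a slow drift along it appears in \cite{MYB}.
Our tracking argument follows the theory of asymptotic pseudotrajectories \cite{BH}.
Theorem~\ref{thm:universal} is in the spirit of universality results for other systems, such as \cite{Tao}.

\section{On the motion of diverging summands}\label{sec:motion}

When summands diverge, the least squares problems of ALS become singular, so we cannot linearize in the factor matrices.
We instead write the summands as bounded linear images of explicit diverging tensors.

\subsection{Colliding nodes describe diverging summands}\label{sec:nodes}

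Fix $m\ge2$, $d\ge1$, and $r\ge r_0=\binom{m+d}{d}$.
Let $\Omega$ be the disjoint union of $\R^m$ and $r-r_0$ isolated points $p_{r_0+1},\dots,p_r$.
These points only carry the surplus summands, and one may take $r=r_0$ on a first reading.
A polynomial on $\Omega$ is a polynomial on $\R^m$ together with a value at each isolated point.
Functions supported on the isolated points have degree zero.
The monomials $x^\alpha$, including $x^0$, are extended to $\Omega$ by zero, and maps of $\R^m$ are extended by the identity.
Let $P$ be the $r$-dimensional space of polynomials on $\Omega$ of degree at most $d$, and let $P_l$ be the space of forms of degree $l$ on $\R^m$.

A configuration $p=(p_1,\dots,p_{r_0})$ in $\R^m$ is \emph{unisolvent} if interpolation from $P$ at $p_1,\dots,p_r$ is uniquely solvable.
This is an open condition, preserved by $GL_m=GL_m(\R)$.
Write $I_p$ for the interpolation operator and $L^p_j$ for the Lagrange polynomials.
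Put $U_1=P$ and $U_2=\dots=U_N=P^*$, and define
\[
K^j(p)=L_j^p\otimes\ev_{p_j}\otimes\dots\otimes\ev_{p_j},\qquad K(p)=\sum_{j=1}^rK^j(p),
\]
where $\ev$ denotes evaluation.
We regard elements of $U_1\otimes\dots\otimes U_N$ as multilinear maps $P^{N-1}\to P$, so that $K(p)(f_2,\dots,f_N)=I_p(f_2\cdots f_N)$.

Let $S(f_2,\dots,f_N)$ be the product $f_2\cdots f_N$ truncated to degree $d$.
Every flattening of $S$ has rank $r$, because $S(1,\dots,f,\dots,1)=f$.
For a linear map $D:P_{d+1}\to P_d$, let $[D](f_2,\dots,f_N)$ be $D$ applied to the part of $f_2\cdots f_N$ of degree $d+1$.
Finally, let $D_q:P_{d+1}\to P_d$ send $f$ to the part of $I_qf$ of degree $d$, and let $\hat L^q_j$ be the part of $L^q_j$ of degree $d$.

\begin{lemma}\label{lem:nodes}
Let $q$ be unisolvent.
For each polynomial $f$, the interpolant $I_{\epsilon q}f$ is polynomial in $\epsilon$ and smooth in $q$, and at $\epsilon=0$ it is the truncation of $f$.
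Moreover,
\begin{align}
K(\epsilon q)&=S+\epsilon[D_q]+O(\epsilon^2),\label{eq:K}\\
K^j(\epsilon q)&=\epsilon^{-d}\bigl(\hat L_j^q\otimes\ev_0\otimes\dots\otimes\ev_0+O(\epsilon)\bigr),\qquad \hat L^q_j\ne0,\qquad j\le r_0.\label{eq:Kj}
\end{align}
For $h\in GL_m$ we have $\hat L_j^{hq}=\hat L_j^q\circ h^{-1}$ and $D_{hq}f=(D_q(f\circ h))\circ h^{-1}$.
\end{lemma}

\begin{proof}
Uniqueness of interpolation gives $I_{hq}f=(I_q(f\circ h))\circ h^{-1}$ and $L_j^{hq}=L_j^q\circ h^{-1}$.
If $f$ is homogeneous of degree $l$, the part of $I_{\epsilon q}f$ of degree $l'\le d$ is therefore $\epsilon^{l-l'}$ times that of $I_qf$.
Also $I_qf=f$ when $l\le d$.
This proves everything except $\hat L_j^q\ne0$.
If $L_j^q$ had degree less than $d$, its product with a nonzero affine function vanishing at $q_j$ would be a nonzero element of $P$ vanishing at every node.
\end{proof}

Give each $U_i$ an inner product for which different degrees are orthogonal, and embed it isometrically in $\R^{n_i}$.
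The inner products will be chosen later.
A tensor in $U_1\otimes\dots\otimes U_N$ has \emph{weight} $l$ if, as a multilinear map, it raises total degree by $l$.
Different weights are orthogonal.
The tensor $S$ has weight $0$, and $[D]$ has weight $-1$.

Let $\Y=\bigoplus_i\operatorname{Hom}(U_i,\R^{n_i})$, and let $J\in\Y$ be the tuple of inclusions.
For $Y,y\in\Y$, write
\[
Y\cdot K=(Y_1\otimes\dots\otimes Y_N)K,\qquad y*K=\sum_{i=1}^N y_i\cdot_iK,
\]
where $\cdot_i$ is the action on the $i$th factor alone.
Thus $y*K$ is the derivative of $Y\cdot K$ at $J$ in the direction $y$.

The $L^p_j$ and the $\ev_{p_j}$ are bases.
Hence, for fixed $p$, the parameters $\x$ correspond linearly and bijectively to the elements $Y\in\Y$, with summands $Y\cdot K^j(p)$.
A sweep minimizes $\|\T-Y\cdot K(p)\|$ over $Y_1,\dots,Y_N$ in turn.
The summands it produces depend only on the previous summands, and not on how scalars are distributed among their factors.

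\subsection{A sweep moves the nodes}\label{sec:sweep}

Some changes of $Y$ amount to moving the nodes. We now separate these from the others.
Let $Z$ be the space of tuples $z=(\xi,v_2,\dots,v_N)$, where $v_i\in P$ and $\xi:\R^m\to\R^m$ is a polynomial map of degree at most $d$ with $\xi(0)=0$.
The \emph{linear part} of $z$ is the Jacobian matrix of $\xi$ at $0$.
For $p=\epsilon q$ and small $z$, define operators on $P$ by
\[
Cf=I_p(f\circ(\mathrm{id}+\xi)),\qquad M_if=I_p((1+v_i)f),
\]
and put
\[
H(z)=\bigl((M_2\cdots M_NC)^{-1},\ (M_2C)^T,\ \dots,\ (M_NC)^T\bigr).
\]
Here the transpose is the dual map.
By Lemma~\ref{lem:nodes}, $H$ is smooth in $(z,\epsilon,q)$, also at $\epsilon=0$.
Let $p_j^+=p_j+\xi(p_j)$. Since $(M_iCf)(p_j)=(1+v_i(p_j))f(p_j^+)$, we have
\begin{equation}\label{eq:gauge}
H(z)\cdot K^j(p)=K^j(p^+)\qquad\text{for all }j.
\end{equation}
At $\epsilon=0$, the tuple $H(z)$ is independent of $q$ and fixes $S$.
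Its derivative at $z=0$ is then
\[
\iota(z)=\Bigl(-\partial_\xi-\sum_{i\ge2}v_i,\ (\partial_\xi+v_2)^T,\ \dots,\ (\partial_\xi+v_N)^T\Bigr),
\]
where $\partial_\xi=\xi\cdot\nabla$, the $v_i$ act by multiplication, and all products are truncated.

\begin{lemma}\label{lem:stab}
The map $\iota$ is an isomorphism from $Z$ onto $\{y\in\Y: y*S=0\}$.
\end{lemma}

\begin{proof}
We have $\iota(z)*S=0$ because $H(z)$ fixes $S$.
Applying $\partial_\xi+v_i$ to $1$ and to the coordinates shows that $\iota$ is injective.

Suppose $y*S=0$.
Projecting the $i$th factor onto $U_i^\perp$, and using the rank of the flattenings of $S$, shows that $y_i$ maps into $U_i$.
Thus, with truncated products,
\[
y_1(f_2\cdots f_N)+\sum_{i\ge2}f_2\cdots(y_i^Tf_i)\cdots f_N=0 .
\]
After subtracting $\iota(0,y_2^T1,\dots,y_N^T1)$ we may assume $y_i^T1=0$ for $i\ge2$.
Taking all but one $f_i$ equal to $1$ gives $y_i^T=-y_1$.
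Taking all but two equal to $1$ shows that this operator is a derivation.
It kills idempotents, so it sends $x_l=x^0x_l$ to a polynomial $\xi_l$ supported on $\R^m$.
Applying it to $x_l^{d+1}=0$ gives $x_l^d\xi_l=0$, so $\xi_l(0)=0$.
Hence the derivation is $\partial_\xi$.
\end{proof}

Fix a complement $\Y_0$ of $\iota(Z)$ in $\Y$, with the norm $\|y*S\|$.
For $y\in\Y_0$, the \emph{state} $(y,p)$ is the list of summands $(J+y)\cdot K^j(p)$.

\begin{lemma}\label{lem:sweep}
Let $q$ range over a compact set of unisolvent configurations, let $\T$ be near $S$, and let $y\in\Y_0$ and $\epsilon$ be small.
There are smooth functions $y^+$ and $z=(\xi,v_2,\dots,v_N)$ of $(\T,y,\epsilon,q)$ with the following properties.
\begin{enumerate}
\item For $\epsilon\ne0$ and $p=\epsilon q$, the sweep from the state $(y,p)$ is uniquely defined and ends in the state $(y^+,p+\xi(p))$.
\item The map $y\mapsto y^+$ is a uniform contraction. Its fixed point $\hat y_\T(\epsilon,q)$, and the value $\hat z_\T(\epsilon,q)$ of $z$ at that point, are smooth in $(\T,\epsilon,q)$.
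\item We have $\hat z_\T(0,q)=0$, and $\hat y_\T(0,q)=y_\T$ is independent of $q$. If $\T-S\perp\Y*S$, then $y_\T=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Because the flattenings of $S$ have rank $r$, each least squares problem has a unique solution that is smooth in $(\T,Y,K)$ near $(S,J,S)$.
By Lemma~\ref{lem:stab}, the map $(y,z)\mapsto(J+y)H(z)$ is a local diffeomorphism from $\Y_0\times Z$ to $\Y$ for small $\epsilon$.
We may therefore write the result of the sweep from $J+y$ as $(J+y^+)H(z)$.
The first claim follows from \eqref{eq:gauge}.

Let $\Pi_i$ be the orthogonal projection onto $E_i=\{y_i\cdot_iS : y\in\Y\}$.
At $\T=S$, $\epsilon=0$, $y=0$ the residual vanishes.
The linearized normal equations then say that the derivative of $y\mapsto y^+$ acts on $y*S$ by $(1-\Pi_N)\cdots(1-\Pi_1)$.
A vector whose norm is preserved by this product is orthogonal to every $E_i$.
The product thus has norm less than one on $\Y*S=\sum_iE_i$, and the second claim follows by continuity and the implicit function theorem.

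The map $y\mapsto(J+y)\cdot S$ embeds a small ball of $\Y_0$.
Let $y_\T$ give the point of its image nearest to $\T$.
At $\epsilon=0$ the tuple $H(z)$ fixes $S$, so $J+y_\T$ is a critical point of $\|\T-Y\cdot S\|^2$ on all of $\Y$.
The sweep leaves it unchanged, which proves the third claim.
\end{proof}

The vector $\hat z_\T$ is the drift of the nodes once $y$ has relaxed.
To compute it, put $V_i(z)=\iota(z)_i\cdot_iS$ and
\[
\beta(z,z')=\sum_{1\le j\le i\le N}\langle V_j(z),V_i(z')\rangle .
\]
Since $\sum_iV_i(z)=0$, we have $\beta(z,z)=\frac12\sum_i\|V_i(z)\|^2>0$ for $z\ne0$.
In particular, $\beta$ is nondegenerate.

\begin{lemma}\label{lem:drift}
\begin{enumerate}
\item Let $\T=S+\delta R$, with $R\perp\Y*S$ and $\delta$ small. Then $\hat z_\T=\epsilon z_1+O(\epsilon^2)$, where
\[
\beta(z_1,z')=\delta\langle R,\iota(z')*[D_q]\rangle+\delta\beta_R(z_1,z')\qquad\text{for all }z'\in Z,
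\]
and the bilinear form $\beta_R$ is independent of $q$ and $\delta$.
\item Let $\T=S$, and let $[D_q]^\perp$ be the component of $[D_q]$ orthogonal to $\Y*S$. Then $\hat z_\T=\epsilon^2z_2+O(\epsilon^3)$, where
\[
\beta(z_2,z')=-\langle[D_q]^\perp,\iota(z')*[D_q]\rangle\qquad\text{for all }z'\in Z.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Start a sweep at $J+\hat y_\T$, where $\hat y_\T=\epsilon\dot y+O(\epsilon^2)$.
It ends at $(J+\hat y_\T)H(\hat z_\T)$.
Let $Y^{(i)}$ be the tuple after step $i$, in which only the first $i$ entries have changed.
The normal equations give
\begin{equation}\label{eq:normal}
\bigl\langle\,\T-Y^{(i)}\cdot K(\epsilon q),\ \ Y^{(i)}\cdot\bigl(\iota(z')_i\cdot_iK(\epsilon q)\bigr)\bigr\rangle=0 .
\end{equation}
Up to $O(\epsilon^2)$, the two arguments are
\begin{gather*}
\delta R-\epsilon\Bigl([D_q]+\dot y*S+\sum_{j\le i}V_j(z_1)\Bigr),\\
V_i(z')+\epsilon\Bigl(\iota(z')_i\cdot_i[D_q]+\dot y*V_i(z')+\sum_{j\le i}\iota(z_1)_j\cdot_jV_i(z')\Bigr).
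\end{gather*}
Sum \eqref{eq:normal} over $i$, take the coefficient of $\epsilon$, and use $\sum_iV_i(z')=0$.
This gives the first claim, with $\beta_R(z,z')=\sum_{j\le i}\langle R,\iota(z)_j\cdot_jV_i(z')\rangle$.

If $\T=S$, the first claim gives $z_1=0$.
The normal equations at first order then say that $[D_q]+\dot y*S$ is orthogonal to every $E_i$, so it equals $[D_q]^\perp$.
The first argument in \eqref{eq:normal} becomes
\[
-\epsilon[D_q]^\perp-\epsilon^2\Bigl(Q+\sum_{j\le i}V_j(z_2)\Bigr)+O(\epsilon^3),
\]
with $Q$ independent of $i$.
The second arguments sum to $\epsilon\,\iota(z')*[D_q]+O(\epsilon^2)$.
The coefficient of $\epsilon^2$ in the sum of \eqref{eq:normal} gives the second claim.
\end{proof}

Only the linear part of the drift will matter.
Write $S=\sum_cS_c$, with one term for each component $c$ of $\Omega$, and let $\Pi$ be the orthogonal projection onto the complement of the span of the $S_c$.
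Identify an $m\times m$ matrix $\eta$ with $(x\mapsto\eta x,0,\dots,0)\in Z$, and put
\[
\beta_0(\eta,\theta)=\sum_{2\le j\le i\le N}\langle\Pi V_j(\eta),V_i(\theta)\rangle .
\]

\begin{lemma}\label{lem:linear}
Suppose that $R$ has weight $-1$ and that $\beta(z,z')=\langle R,\iota(z')*[D_q]\rangle$ for all $z'$.
Then the linear part $\eta$ of $z$ satisfies
\[
\beta_0(\eta,\theta)=\frac{d}{dt}\Big|_{t=0}\langle R,[D_{e^{t\theta}q}]\rangle\qquad\text{for all matrices }\theta .
\]
\end{lemma}

\begin{proof}
Say that $z'\in Z$ has weight $l\ge0$ if its $\xi$ is homogeneous of degree $l+1$ and its $v_i$ are homogeneous of degree $l$.
Then $V_i(z')$ has weight $l$, and $\iota(z')*[D_q]$ has weight $l-1$.
So $\beta$ is block diagonal, and the right side vanishes on positive weights.
Hence $z$ has weight zero, and $V_i(z)-V_i(\eta)$ lies in the span of the $S_c$.

For $z'$ of weight zero, $H(z')$ does not depend on $p$.
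By \eqref{eq:gauge} and \eqref{eq:K}, the tensor $\iota(z')*[D_q]$ is then the derivative of $[D_{e^{t\theta}q}]$ at $t=0$, where $\theta$ is the linear part of $z'$.

First let the only nonzero entry of $z'$ be $v_i$, equal to the indicator of a component $c$.
This gives $\langle V_2(z)+\dots+V_i(z),S_c\rangle=0$.
Hence $V_i(z)=\Pi V_i(\eta)$ for every $i\ge2$.
Now take $z'=\theta$. The terms of $\beta(z,\theta)$ with $j=1$ sum to zero, and the others give $\beta_0(\eta,\theta)$.
\end{proof}

\subsection{The nodes follow a flow in logarithmic time}\label{sec:track}

Let $F$ be a smooth vector field on an open subset of a Euclidean space, with flow $\phi_t$.
A closed invariant $C^1$ submanifold $\Lambda$ (compact, without boundary) will be called \emph{normally attracting} if there are $0<\lambda<a<\frac12$ and $C$ such that
\begin{itemize}
\item $D\phi_t$ has norm at most $Ce^{\lambda|t|}$ on the tangent bundle of $\Lambda$, for all $t$;
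\item the induced map on the normal bundle has norm at most $Ce^{-at}$, for $t\ge0$.
\end{itemize}
An attracting hyperbolic periodic orbit is an example.
We say that $F$ \emph{carries $W$ on $\Lambda$} if, in addition, a smooth map $\pi$ from a neighborhood of $\Lambda$ to $M$ restricts to a $C^1$ diffeomorphism $\Lambda\to M$ taking $F$ to $W$.

We use the persistence theorem for normally hyperbolic manifolds \cite{Fen}, \cite[Theorem~4.1]{HPS} in the following form.
Every $\widetilde F$ that is sufficiently $C^1$ close to $F$ has a normally attracting manifold $\widetilde\Lambda$ near $\Lambda$, depending continuously on $\widetilde F$ in the $C^1$ topology.
After a slight change of $\lambda$ and $a$, the constants are uniform in $\widetilde F$, and
\begin{equation}\label{eq:attract}
\dist(\tilde\phi_t(h),\widetilde\Lambda)\le Ce^{-at}\dist(h,\widetilde\Lambda),\qquad t\ge0,
\end{equation}
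for $h$ in a fixed neighborhood of $\Lambda$.
Consequently $\widetilde F$ carries a field that is $C^1$ close to $W$, with the same $\pi$.
Also, if a smooth map embeds $\Lambda$, then every $C^1$ close map embeds $\widetilde\Lambda$.

We treat the two cases of Lemma~\ref{lem:drift} together.
Either $n=1$ and $\T$ ranges over a neighborhood of a target $\T_0$ near $S$, or $n=2$ and $\T=\T_0=S$.
In both cases $\hat z_\T=O(\epsilon^n)$.
Fix $\delta>0$, write the linear part of $\hat z_\T(\epsilon,q)$ as $\delta\epsilon^n\eta_\T(q)+O(\epsilon^{n+1})$, and define, for each unisolvent $c$,
\[
F_{\T,c}(h)=\Bigl(\frac1nI+\eta_\T(hc)\Bigr)h,\qquad h\in GL_m .
\]

\begin{proposition}\label{prop:track}
Suppose that $F_{\T_0,q^0}$ carries $W$ on $\Lambda$, and that the map $h\mapsto(\hat L_j^{hq^0}/\|\hat L_j^{hq^0}\|)_{j\le r_0}$ embeds $\Lambda$.
Let $\U$ be a $C^1$ neighborhood of $W$.
There is a nonempty open set $\mathbf X$ such that, for every $\x_0\in\mathbf X$ and every $\T$ as above that is close enough to $\T_0$, ALS follows some $\widetilde W\in\U$ with growth $k^{d/n}$.
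Moreover, $\tau(\x_k)=(J+y_\T)\cdot S+O(k^{-1/n})$.
\end{proposition}

\begin{proof}
Choose compact neighborhoods $\mathcal N$ of $\Lambda$ and $\mathcal C$ of $q^0$ such that, for $c\in\mathcal C$ and $\T$ near $\T_0$, the persistence theorem applies to $F_{\T,c}$ on $\mathcal N$.
We may assume that $F_{\T,c}$ carries a field in $\U$ on a manifold $\Lambda_{\T,c}$, and that the normalized $\hat L_j^{hc}$ embed this manifold.
We number the sweeps from a large integer $k_0$.
This shift does not affect Definition~\ref{def:follow}.
Implied constants below are independent of $k_0$.

\emph{Step 1: a recurrence for the nodes.}
Let $\epsilon_k=(\delta k)^{-1/n}$.
Write the states given by Lemma~\ref{lem:sweep} as $(y_k,\epsilon_kq_k)$, and put $\tilde y_k=y_k-\hat y_\T(\epsilon_k,q_k)$.
Assume that
\begin{equation}\label{eq:start}
q_{k_0}=h_{k_0}c_{k_0},\qquad h_{k_0}\in\Lambda,\qquad\|c_{k_0}-q^0\|<k_0^{-1/2},\qquad\|\tilde y_{k_0}\|<k_0^{-3/2}.
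\end{equation}
Define $h_k$ and $c_k$ recursively by
\begin{equation}\label{eq:euler}
h_{k+1}=h_k+k^{-1}F_{\T,c_k}(h_k),\qquad c_k=h_k^{-1}q_k .
\end{equation}
The next estimates hold for as long as $h_k\in\mathcal N$ and $c_k\in\mathcal C$.

If $\|\tilde y_k\|\le1/k$, then the value of $z$ in sweep $k$ is $\hat z_\T(\epsilon_k,q_k)+O(\|\tilde y_k\|)=O(1/k)$.
Thus $q_{k+1}-q_k=O(1/k)$.
The derivative of $\hat y_\T$ in $q$ is $O(\epsilon_k)$, and $\epsilon_{k+1}-\epsilon_k=O(k^{-3/2})$.
Therefore
\[
\|\tilde y_{k+1}\|\le\vartheta\|\tilde y_k\|+O(k^{-3/2}),
\]
where $\vartheta<1$ is the contraction constant.
For large $k_0$, induction gives $\tilde y_k=O(k^{-3/2})$, and in particular $\|\tilde y_k\|\le1/k$.

The nonlinear terms of $\xi$ change $q_k$ by $O(\epsilon_k/k)$, so
\[
q_{k+1}=(1+k^{-1})^{1/n}\bigl(q_k+k^{-1}\eta_\T(q_k)q_k\bigr)+O(k^{-3/2})=h_{k+1}c_k+O(k^{-3/2}).
\]
Hence $c_{k+1}-c_k=O(k^{-3/2})$, and $c_k$ stays within $O(k_0^{-1/2})$ of $q^0$.

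\emph{Step 2: approach to the invariant manifold.}
Fix $c\in\mathcal C$ and an integer $L\ge2$, and let $\phi$ be the flow of $F_{\T,c}$.
The recurrence \eqref{eq:euler} is a perturbed Euler scheme in the time $\log k$.
By Gronwall's inequality, for $k\le l\le Lk$,
\[
\|h_l-\phi_{\log(l/k)}(h_k)\|\le b_k:=C_L\Bigl(k^{-1}+\max_{k\le j\le Lk}\|c_j-c\|\Bigr),
\]
where only indices up to the first exit from $\mathcal N\times\mathcal C$ are considered.
Put $\Delta_k=\dist(h_k,\Lambda_{\T,c})$.
Decrease $a$ slightly, keeping $a>\lambda$, and choose $L$ large enough to absorb the constant in \eqref{eq:attract}.
Then
\begin{equation}\label{eq:Delta}
\Delta_{Lk}\le L^{-a}\Delta_k+b_k,\qquad\Delta_l\le C\Delta_k+b_k\quad(k\le l\le Lk).
\end{equation}
First take $c=q^0$, so that $b_k=O(k_0^{-1/2})$.
For large $k_0$ and $\T$ near $\T_0$, the distances $\Delta_k$ stay as small as we please.
Thus $(h_k,c_k)$ never leaves $\mathcal N\times\mathcal C$.
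It follows that $c_k=c_\infty+O(k^{-1/2})$ for some $c_\infty\in\mathcal C$.

Now take $c=c_\infty$, so that $b_k=O(k^{-1/2})$.
Since $a<\frac12$, iterating \eqref{eq:Delta} gives
\[
\Delta_k+k^{-1/2}\le\sigma\,(k_0/k)^a,
\]
where $\sigma$ can be made arbitrarily small by taking $k_0$ large and $\T$ near $\T_0$.

\emph{Step 3: a single orbit.}
Let $\widetilde W$ be the field carried by $F_{\T,c_\infty}$, let $\varphi$ be its flow, and put $\chi_k=\pi(h_k)$.
By \eqref{eq:euler} and Step 2,
\[
\dist\bigl(\chi_{k+1},\varphi_{\log(1+1/k)}(\chi_k)\bigr)=O\bigl(\sigma k^{-1}(k_0/k)^a\bigr).
\]
The Lipschitz constant of $\varphi_t$ is $O(e^{\lambda|t|})$, and $\lambda<a$.
Hence the limit
\[
\chi(t)=\lim_{l\to\infty}\varphi_{t-\log l}(\chi_l)
\]
exists and is an orbit of $\widetilde W$, and
\begin{equation}\label{eq:phase}
\dist(\chi_k,\chi(\log k))=O\Bigl(\sum_{l\ge k}(l/k)^\lambda\sigma\,l^{-1}(k_0/l)^a\Bigr)=O\bigl(\sigma(k_0/k)^a\bigr).
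\end{equation}
For $h\in\Lambda_{\T,c_\infty}$, define
\[
\Psi^j(\pi(h))=\delta^{d/n}(J+y_\T)\cdot\bigl(\hat L_j^{hc_\infty}\otimes\ev_0\otimes\dots\otimes\ev_0\bigr).
\]
The entries of $J+y_\T$ are injective, $y_k=y_\T+O(\epsilon_k)$, and $K^j$ is constant for $j>r_0$.
All the conclusions now follow from \eqref{eq:K}, \eqref{eq:Kj}, and \eqref{eq:phase}.

\emph{Step 4: the starting points.}
Fix $k_0$.
For $h\in\Lambda$, let $\x(h)$ be the parameter with nodes $p=\epsilon_{k_0}hq^0$ and $Y=J+\hat y_{\T_0}(\epsilon_{k_0},hq^0)$.
Relative to the same $p$, every nearby parameter has the form $(J+y)H(z)$, with $J+y$ near $Y$ and $z$ near $0$.
By \eqref{eq:gauge}, it has the summands of the state $(y,p+\xi(p))$.
This state satisfies the strict inequalities \eqref{eq:start} with $h_{k_0}=h$, provided that the parameter is near $\x(h)$ and $\T$ is near $\T_0$.
By compactness these neighborhoods are uniform in $h$.
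Take for $\mathbf X$ a small neighborhood of $\{\x(h):h\in\Lambda\}$.
\end{proof}

\begin{remark}\label{rem:family}
Fix $\T$ and start at $\x(h)$.
The limits defining $c_\infty$ and $\chi(\log k_0)$ are uniform in $h$.
Hence $\widetilde W$ and $\chi(\log k_0)$ depend continuously on $h\in\Lambda$.
By \eqref{eq:phase}, the point $\chi(\log k_0)$ is within $O(\sigma)$ of $\pi(h)$.
\end{remark}

\subsection{The target prescribes the flow}\label{sec:model}

Let $\Gamma=\diag(\gamma_1,\dots,\gamma_m)=\diag(1,2,\dots,2)$.
For a smooth function $g$ on an open subset of $GL_m$, define
\begin{equation}\label{eq:model}
F_g(h)=\bigl(I-\nabla g(h)\,h^T\,\Gamma^{-1}\bigr)h .
\end{equation}
Let $\rho(h)$ be the list of lines spanned by $h^{-T}e_1,\dots,h^{-T}e_m$.

Let $G(u,w)=\sum G_{\alpha',\alpha}u^{\alpha'}w^\alpha$ be a real form of bidegree $(d+1,d)$ on $\R^m\times\R^m$.
We call $G$ \emph{traceless} if
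\begin{equation}\label{eq:traceless}
\sum_{|\alpha|=d}(\alpha+e_i)!\;G_{\alpha+e_i,\alpha}=0,\qquad i=1,\dots,m .
\end{equation}
The \emph{potential} of $G$ is the function $g(h)=\sum_{i=1}^mG(he_i,h^{-T}e_i)$.

\begin{theorem}\label{thm:model}
Let $g$ be the potential of a traceless form of bidegree $(d+1,d)$.
Suppose that $F_g$ carries $W$ on a manifold embedded by $\rho$, and let $\U$ be a $C^1$ neighborhood of $W$.
Let $N\ge3$, $r\ge\binom{m+d}{d}$, and $n_i\ge r$.
Then there are nonempty open sets $\mathbf T$ and $\mathbf X$ on which ALS follows a field in $\U$ with growth $k^d$.
\end{theorem}

\begin{proof}
We choose the nodes, then the inner products, and then the target.

\emph{The nodes.}
Let $\ell$ be the linear functional on $\operatorname{Hom}(P_{d+1},P_d)$ that takes the value $G(u,w)$ on the operator $f\mapsto f(u)(w\cdot x)^d$.
Explicitly, it takes the value $\alpha!\,G_{\alpha',\alpha}/d!$ on the matrix unit $x^{\alpha'}\mapsto x^\alpha$.
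Condition \eqref{eq:traceless} says that $\ell(\partial/\partial x_i)=0$ for all $i$.

Take distinct numbers $t_0,\dots,t_d$ with $t_d=1$, and let $q^0$ consist of the points $(t_{\alpha_1},\dots,t_{\alpha_m})$ with $|\alpha|\le d$.
The Newton polynomial $N_\alpha=\prod_i\prod_{l<\alpha_i}(x_i-t_l)$ is nonzero at the node with index $\alpha'$ exactly when $\alpha'\ge\alpha$ entrywise.
This has three consequences.
First, $q^0$ is unisolvent.
Second, for $|\alpha|=d$ the polynomial $N_\alpha$ is a multiple of a Lagrange polynomial, so multiples of $x_1^d,\dots,x_m^d$ occur among the $\hat L_j^{q^0}$.
The normalized $\hat L_j^{hq^0}$ therefore embed every manifold that $\rho$ embeds.
Third, for $|\alpha|=d+1$ we have $I_{q^0}x^\alpha=x^\alpha-N_\alpha$, and so
\[
D_{q^0}x^\alpha=\sum_{i:\,\alpha_i>0}(t_0+\dots+t_{\alpha_i-1})\,x^{\alpha-e_i}.
\]
As $t_0,\dots,t_{d-1}\to0$, this operator tends to $f\mapsto\sum_if(e_i)x_i^d$.
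By Lemma~\ref{lem:nodes}, the function $g^0(h)=\ell(D_{hq^0})$ then tends to $g$, with all derivatives, on compact sets.
Fix $q^0$ so that $F_{g^0}$ is sufficiently close to $F_g$.

\emph{The inner products.}
The monomials and the indicators of the isolated points form a basis of $P$.
In $U_2,\dots,U_N$, make the dual basis orthonormal.
In $U_1$, make the basis orthogonal, with $\|x^0\|^2=1/\kappa$, with $\|x_l\|^2=\gamma_l/(N-1)$, and with squared norm $\kappa$ for every other element.

For $i\ge2$, the tensor $V_i(\eta)$ has no term whose first factor has degree zero.
Its terms with linear first factor are
\[
\sum_{l,l'}\eta_{l'l}\;x_l\otimes(x^0)^*\otimes\dots\otimes x_{l'}^*\otimes\dots\otimes(x^0)^*,
\]
with $x_{l'}^*$ in position $i$.
Hence, for $i,j\ge2$, the product $\langle V_j(\eta),V_i(\theta)\rangle$ is $\tr(\eta\Gamma\theta^T)/(N-1)+O(\kappa)$ if $i=j$, and $O(\kappa)$ otherwise.
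The only $S_c$ not orthogonal to these tensors is the one belonging to $\R^m$.
Its inner products with them are bounded, and its squared norm is at least $1/\kappa$.
Therefore
\begin{equation}\label{eq:beta0}
\beta_0(\eta,\theta)=\tr(\eta\Gamma\theta^T)+O(\kappa).
\end{equation}

\emph{The target.}
We claim that, for every $\kappa$, there is a tensor $R$ of weight $-1$ with $R\perp\Y*S$ and $\langle R,[D]\rangle=-\ell(D)$ for all $D$.
The space $\Y*S$ is invariant under orthogonal projection onto weight $-1$.
It thus suffices to show that $[D]=y*S$ implies $\ell(D)=0$.
We may assume that $y_1$ and the $y_i^T$ are operators on $P$ that lower degree by one, so they kill $1$.
As in Lemma~\ref{lem:stab}, we find that $y_i^T=-y_1$ and that this operator obeys the Leibniz rule for products of degree at most $d$.
It is therefore differentiation $\partial_w$ along a constant vector $w$.
Products of degree $d+1$ now give $D=\partial_w$.
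So $\ell(D)=0$, which proves the claim.

Put $\T_0=S+\delta R$ and $n=1$.
By Lemmas~\ref{lem:drift} and~\ref{lem:linear}, the matrix $\eta_{\T_0}(hq^0)$ converges as $\delta\to0$ to the solution $\eta$ of
\[
\beta_0(\eta,\theta)=-\frac{d}{dt}\Big|_{t=0}g^0(e^{t\theta}h)=-\tr\bigl(\nabla g^0(h)h^T\theta^T\bigr)\qquad\text{for all }\theta .
\]
By \eqref{eq:beta0}, this solution converges to $-\nabla g^0(h)h^T\Gamma^{-1}$ as $\kappa\to0$.
Both limits hold in $C^1$ on compact sets, because the coefficient matrices of the linear systems do not depend on $h$.
Choose $\kappa$ small, and then $\delta$ small.
Then $F_{\T_0,q^0}$ is as close to $F_g$ as we wish, and Proposition~\ref{prop:track} applies.
\end{proof}

\section{Examples and implications}\label{sec:examples}

It remains to find potentials with the desired dynamics.
We look for them in a small neighborhood of the identity matrix.

\begin{lemma}\label{lem:zoom}
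Let $g_s$ be smooth functions such that, as $s\to0$,
\begin{equation}\label{eq:expand}
g_s(I+s\theta)=\tr\bigl(\Gamma(I+s\theta)\bigr)+s^2\psi(\theta)+O(s^3)
\end{equation}
in $C^2$ on compact sets of matrices $\theta$.
Suppose that the system
\begin{equation}\label{eq:zoom}
\dot\theta_{ij}=-\frac1{\gamma_j}\Bigl(\gamma_i\theta_{ji}+\frac{\partial\psi}{\partial\theta_{ij}}\Bigr)
\end{equation}
carries $W$ on a manifold embedded by the off-diagonal entries of $\theta$.
Then, for small $s$, the field $F_{g_s}$ carries a field $W_s$ on a manifold embedded by $\rho$, and $W_s\to W$ in $C^1$.
\end{lemma}

\begin{proof}
At $h=I+s\theta$ we have $\nabla g_s(h)h^T=\Gamma+s(\Gamma\theta^T+\nabla\psi)+O(s^2)$.
In the coordinates $\theta$, the field $F_{g_s}$ thus tends in $C^1$ to \eqref{eq:zoom}.
The affine coordinates of $\rho(h)$ are $(h^{-1})_{ij}/(h^{-1})_{ii}=-s(\theta_{ij}+O(s))$ for $i\ne j$.
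The persistence theorem completes the proof.
\end{proof}

The terms $\gamma_i\theta_{ji}$ in \eqref{eq:zoom} do not form a gradient unless all $\gamma_i$ agree.
This is the source of recurrence in the next two constructions.

\subsection{A limit cycle with six summands}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Take $m=d=2$, so that $r_0=6$.
For small $s,\zeta>0$, let
\begin{align*}
G={}&u_1^3w_1^2+\tfrac{41}3u_1^2u_2w_1w_2-\tfrac{50}3u_1u_2^2w_2^2-\tfrac{50}3s\,u_1^3w_1w_2+(1-\zeta)u_1u_2^2w_1^2\\
&+s^{-1}\bigl(2u_2^3w_2^2-6u_1u_2^2w_1w_2-u_2^3w_1^2\bigr).
\end{align*}
This form is traceless, since $6+2\cdot\frac{41}3-2\cdot\frac{50}3=0$ and $2\cdot(-6)+6\cdot2=0$.
Let $g$ be its potential, and put
\[
g_s(h)=g\bigl(h\diag(1,s)\bigr)=G(he_1,h^{-T}e_1)+s\,G(he_2,h^{-T}e_2).
\]
Right multiplication by $\diag(1,s)$ takes $F_{g_s}$ to $F_g$ and does not change $\rho$.
So it suffices to study $g_s$.

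Let $h=I+s\theta$, and write $x=\theta_{21}$ and $y=\theta_{12}$.
The two pairs $(u,w)$ at which $G$ is evaluated are
\[
\bigl((h_{11},sx),\,(h_{22},-sy)/\det h\bigr)\qquad\text{and}\qquad\bigl((sy,h_{22}),\,(-sx,h_{11})/\det h\bigr).
\]
Up to $O(s^3)$, the eight monomials contribute to $g_s$ as follows.
\[
\begin{array}{l|l@{\qquad\qquad}l|l}
u_1^3w_1^2&h_{11}+2s^2xy&u_1u_2^2w_1^2&s^2x^2\\[2pt]
u_1^2u_2w_1w_2&-s^2xy&s^{-1}u_2^3w_2^2&h_{22}+2s^2xy\\[2pt]
u_1u_2^2w_2^2&s^2y&s^{-1}u_1u_2^2w_1w_2&-s^2(xy+x^2y)\\[2pt]
s\,u_1^3w_1w_2&-s^2y&s^{-1}u_2^3w_1^2&s^2(x^2+x^3)
\end{array}
\]
Hence \eqref{eq:expand} holds with $\psi=-\frac53xy-\zeta x^2+6x^2y-x^3$.
The system \eqref{eq:zoom} consists of $\dot\theta_{ii}=-\theta_{ii}$ and
\[
\dot x=2\zeta x-\tfrac13y+3x^2-12xy,\qquad\dot y=\tfrac13x-3x^2 .
\]
With $X=9x$, $Y=9y$, and time divided by three, the planar system becomes
\[
\dot X=6\zeta X-Y+X^2-4XY,\qquad\dot Y=X-X^2 .
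\]
The eigenvalues at the origin have real part $3\zeta$, and they equal $\pm\sqrt{-1}$ at $\zeta=0$.
At $\zeta=0$,
\[
\frac d{dt}\Bigl(\frac{X^2+Y^2}2-X^2Y-\frac23Y^3-\frac53X^3\Bigr)=-4X^4+18X^3Y+10X^2Y^2 .
\]
The right side has mean $-\frac14$ on the unit circle, so the first Lyapunov coefficient is negative.
By the Hopf bifurcation theorem \cite[Theorem~3.4.2]{GH}, there is an attracting hyperbolic periodic orbit for small $\zeta>0$.
Fix such a $\zeta$.
Then \eqref{eq:zoom} carries a nowhere vanishing field on the circle, on a manifold embedded by $(x,y)$.
Apply Lemma~\ref{lem:zoom} and Theorem~\ref{thm:model}, with $\U$ the set of nowhere vanishing fields.
\end{proof}

\subsection{Arbitrary flows}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We first realize $W$ in \eqref{eq:zoom}, and then find a traceless form.

\emph{The choice of $\psi$.}
Embed $M$ in $\R^{m-1}$.
Let $\pi$ be the nearest point projection from a tubular neighborhood, and extend $W$ by $W(x)=W(\pi x)$.
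Then $D\pi(x)$ and $DW(x)$ annihilate $x-\pi x$.
Write $x=(\theta_{j1})_{j\ge2}$ and $y=(\theta_{1j})_{j\ge2}$.
Let $\psi=\psi_1+\dots+\psi_m$, where
\[
\psi_1=-x\cdot y+\tfrac12\|x-\pi x\|^2+\|y+\nu W(x)\|^2,\qquad\psi_i=2\sum_{j\ne1,i}\theta_{ji}^2\quad(i\ge2).
\]
We extend $\psi_1$ smoothly by a cutoff in $x$ away from $M$.
Each $\psi_i$ depends only on the off-diagonal entries of column $i$ and row $i$.

In \eqref{eq:zoom}, the entries other than $x$ and $y$ obey $\dot\theta_{ii}=-\theta_{ii}$ and $\dot\theta_{ij}=-2\theta_{ij}-\theta_{ji}$.
These equations have eigenvalues $-1$ and $-3$.
The remaining equations are
\[
\dot x=-y-(x-\pi x)-2\nu\,DW^T(y+\nu W),\qquad\dot y=-(y+\nu W).
\]
Substituting $y+\nu W(x)=\nu v$ turns them into
\[
\dot x=-(x-\pi x)+\nu B,\qquad\dot v=-v+\nu\,DW\,B,\qquad B=W-v-2\nu\,DW^Tv .
\]
At $\nu=0$, the set $M\times\{0\}$ is a normally attracting manifold of equilibria.
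For small $\nu>0$ it persists as a manifold $\Lambda_\nu$, which tends to $M\times\{0\}$ in $C^1$.
On $\Lambda_\nu$, the point $\pi x$ has velocity $\nu\,D\pi\,B$.
Thus \eqref{eq:zoom} carries $\nu W_\nu$, where $W_\nu\to W$ in $C^1$, and the coordinate $x$ embeds $\Lambda_\nu$.
Fix $\nu$ so that $W_\nu$ lies in the interior of $\U$.

\emph{The choice of $G$.}
For small $s$, let $f_i$ be a smooth function of an $m\times m$ matrix $Q$ that vanishes near $e_je_j^T$ for $j\ne i$ and equals
\[
\gamma_i+s^2\psi_i\bigl((Q_{ji}/s)_{j\ne i},\ (-Q_{ij}/s)_{j\ne i}\bigr)
\]
near $e_ie_i^T$. The neighborhoods are taken independent of $s$.
Put $G_s(u,w)=\sum_iu_if_i(uw^T)$, and define its potential $g_s$ by the same formula as for forms.
For $h=I+s\theta$ and $(u,w)=(he_i,h^{-T}e_i)$, the matrix $Q=uw^T$ has $Q_{ji}=s\theta_{ji}+O(s^2)$ and $Q_{ij}=-s\theta_{ij}+O(s^2)$ for $j\neq i$.
So \eqref{eq:expand} holds.
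By Lemma~\ref{lem:zoom}, we can fix $s$ such that $F_{g_s}$ carries a field in the interior of $\nu\,\U$ on a manifold embedded by $\rho$.
We may also assume that $|u_1w_1u_2w_2|\le\frac16$ at all the pairs $(he_i,h^{-T}e_i)$, for $h$ in a compact neighborhood $\mathcal N$ of that manifold.

Approximate the $f_i$ by polynomials, in $C^2$ on a large ball.
At all the pairs above, $u\cdot w=1$.
Multiplying terms by powers of $u\cdot w$ therefore does not change a potential.
In this way we obtain a form $G$ of some bidegree $(d+1,d)$ whose potential is $C^2$ close to $g_s$ on $\mathcal N$.

It remains to make $G$ traceless.
On the unit sphere of $\mathbb C^m$ the monomials are orthogonal, and the mean of $|u^\alpha|^2$ is $(m-1)!\,\alpha!/(m-1+|\alpha|)!$.
So the left side of \eqref{eq:traceless} is a positive multiple of the mean $T_i(G)$ of $G(u,\bar u)\bar u_i$ over this sphere.
This mean is unchanged when $G$ is multiplied by $u\cdot w$.
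Let $B_i=u_i(u_1w_1u_2w_2)^l$.
Then $T_j(B_i)=0$ for $j\ne i$.
Also $T_i(B_i)\ge c\,5^{-l}$ for some $c>0$, because $|u_1u_2|^2>\frac15$ on a nonempty open subset of the sphere.
The potential of $B_i$ is $O(l^26^{-l})$ in $C^2(\mathcal N)$.
After its degrees are equalized by powers of $u\cdot w$, the form
\[
G-\sum_i\frac{T_i(G)}{T_i(B_i)}B_i
\]
is thus traceless, and its potential tends to that of $G$ in $C^2(\mathcal N)$ as $l\to\infty$.
For large $l$, the persistence theorem and Theorem~\ref{thm:model} give the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anosov}]
We use structural stability of Anosov flows with dependence on parameters \cite[Appendix~A]{LMM}.
If $\U$ is small, then each $\widetilde W\in\U$ has a homeomorphism $\Theta_{\widetilde W}$ of $M$ that takes its oriented orbits to those of $W$, is close to the identity, and depends continuously on $\widetilde W$.

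Fix $\T\in\mathbf T$, and let the run from $\x(h)$ follow $\nu\widetilde W$ along the orbit $\chi$.
By Remark~\ref{rem:family}, the rule $\pi(h)\mapsto\Theta_{\widetilde W}(\chi(\log k_0))$ defines a continuous map of $M$ that is close to the identity.
It is homotopic to the identity, so it has degree one modulo two and is onto.
Every orbit of $W$ therefore corresponds to some run.
\end{proof}

\begin{remark}\label{rem:notopt}
In both constructions, the potential is close to $\tr\Gamma>0$ on the invariant manifold.
Let $S_\T=(J+y_\T)\cdot S$ be the limit of $\tau(\x_k)$, and let $q$ be a cluster point of $q_k$.
For $\T$ near $\T_0$, the inner product of $\T-S_\T$ with $(J+y_\T)\cdot[D_q]$ is close to $-\delta\ell(D_q)<0$.
For small $\epsilon>0$, the tensor $(J+y_\T)\cdot K(-\epsilon q)$ of rank $r$ is thus closer to $\T$ than $S_\T$ is.
The error could be lowered by passing the nodes through their collision, which ALS never reaches.
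\end{remark}

\subsection{Cycling along a minimizing sequence}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Take $N=3$, $m=2$, $d=1$, $r=n_i=3$, and $\T=S$.
By \eqref{eq:K}, the infimum of the error is zero.
It is not attained: one slice of $S$ is the identity and another is a nonzero nilpotent matrix, whereas rank three would make them simultaneously diagonalizable.
We will apply Proposition~\ref{prop:track} with $n=2$ and $\delta=1$.

\emph{The reduced equation.}
Let $A,B,C$ be positive definite $2\times2$ matrices.
Give the parts of degree one of $U_1,U_2,U_3$ the Gram matrices $A^{-1},B,C$.
Give the basis elements of degree zero the squared norms $\kappa^{-2},\kappa,1$.
Then $\|S\|^2\ge1/\kappa$ and $\|V_3(\eta)\|^2=O(\kappa)$.
The computation that gave \eqref{eq:beta0} now gives $\beta_0(\eta,\theta)\to\tr(\theta^TB\eta A^{-1})$ as $\kappa\to0$.

The elements of $\Y*S$ of weight $-1$ are given by $(y_1,y_2^T,y_3^T)=(\partial_{w_1},\partial_{w_2},\partial_{w_3})$, with $w_i\in\R^2$.
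Their coefficients on $x^0\otimes x_l^*\otimes(x^0)^*$ and $x^0\otimes(x^0)^*\otimes x_l^*$ are the entries of $w_1+w_2$ and $w_1+w_3$.
These basis tensors have norms tending to infinity.
In the limit $\kappa\to0$, only $w_2=w_3=-w_1$ is thus available for projecting, and the quadratic form $\|[D]^\perp\|^2$ tends to $\min_w\|[D+\partial_w]\|^2$.

Let $q^0$ be an equilateral triangle centered at the origin.
By Lemmas~\ref{lem:drift} and~\ref{lem:linear}, the field $F_{S,q^0}$ tends in $C^1$ to
\begin{equation}\label{eq:three}
F(h)=\bigl(\tfrac12I-B^{-1}\nabla g(h)h^TA\bigr)h,\qquad g(h)=\tfrac12\min_w\bigl\|h\cdot v+[\partial_w]\bigr\|^2_{A^{-1}\otimes B\otimes C}.
\end{equation}
Here $v=[D_{q^0}]=\sum_j\hat L_j^{q^0}\otimes q_j^0\otimes q_j^0$ is regarded as a $2\times2\times2$ tensor, and $h\cdot v=(h^{-T}\otimes h\otimes h)v$.
From now on, norms without a subscript are the standard ones.
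We also write $\theta\cdot v$ for the derivative of $e^{t\theta}\cdot v$ at $t=0$.

The tensor $v$ is the real part of a complex multiple of $\mathbf e\otimes\mathbf e\otimes\mathbf e$, where $\mathbf e=(1,\sqrt{-1})$.
A traceless symmetric matrix maps $\mathbf e$ to a multiple of $\bar{\mathbf e}$.
Hence, for traceless symmetric $\sigma$ and $\sigma'$,
\begin{equation}\label{eq:orth}
\langle\sigma\cdot_iv,v\rangle=0,\qquad
\langle\sigma\cdot_iv,\sigma'\cdot_jv\rangle=\begin{cases}\frac12\tr(\sigma\sigma')\|v\|^2&\text{if }i=j,\\0&\text{if }i\ne j.\end{cases}
\end{equation}

\emph{An attracting circle.}
Suppose first that $A=B=C=I$.
The contractions of the first factor of $h\cdot v$ with the other two vanish, as they do for $v$.
So $h\cdot v\perp[\partial_w]$, and $g(h)=\frac12\|h\cdot v\|^2$.
By \eqref{eq:orth}, the circle $\Lambda=\|v\|^{-1}SO(2)$ consists of equilibria of $F$.
At $h_*\in\Lambda$, use normal coordinates $h=e^\sigma h_*$ with $\sigma$ symmetric.
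The linearized equation is the negative gradient flow of the quadratic form $\|\sigma\cdot(h_*\cdot v)\|^2$, which is positive definite by \eqref{eq:orth}.
Thus $\Lambda$ is normally attracting.
Each normalized $\hat L^{hq^0}_j$ turns with $h$, so it embeds $\Lambda$.

Now let $A=I$, $B=e^{s\sigma_1}$, and $C=e^{s\sigma_2}$, where $\sigma_1,\sigma_2$ are linearly independent traceless symmetric matrices.
For small $s$ the circle persists.
We claim that it contains no equilibrium when $s\ne0$.

\emph{Absence of equilibria.}
An equilibrium $h$ near $\Lambda$ lies within $O(s)$ of $\Lambda$, since the normal linearization is invertible.
Write
\[
h^TAh=t^2e^{\ma},\qquad h^TBh=t^2e^{\mb},\qquad h^TCh=t^2e^{\mc},\qquad t^2=\det h,
\]
with $\ma,\mb,\mc$ traceless, symmetric, and $O(s)$.
After conjugating $\sigma_1$ and $\sigma_2$ by a common rotation,
\begin{equation}\label{eq:diff}
\mb-\ma=s\sigma_1+O(s^2),\qquad\mc-\ma=s\sigma_2+O(s^2).
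\end{equation}
Let $\tilde g$ be the function in \eqref{eq:three} formed with $(e^\ma,e^\mb,e^\mc)$ in place of $(A,B,C)$.
Then $g(hh')=t^2\tilde g(h')$, and the equation $F(h)=0$ becomes
\begin{equation}\label{eq:equil}
2t^2\,\nabla\tilde g(I)=e^\mb e^{-\ma}.
\end{equation}
The minimizing $w$ is zero at $\ma=\mb=\mc=0$, so
\[
\tilde g(h')=\tfrac12\|h'\cdot v\|^2+\tfrac12\bigl\langle(-\ma\cdot_1+\mb\cdot_2+\mc\cdot_3)(h'\cdot v),\,h'\cdot v\bigr\rangle+O(s^2)
\]
in $C^1$ near $I$.
By \eqref{eq:orth}, the symmetric part of $2\nabla\tilde g(I)$ is $\|v\|^2(I+\ma+\mb+\mc)+O(s^2)$.
Comparison with \eqref{eq:equil} gives $\ma+\mb+\mc=\mb-\ma+O(s^2)$.
Together with \eqref{eq:diff}, this gives $\ma=-\frac s3\sigma_2+O(s^2)$.
The antisymmetric part of the right side of \eqref{eq:equil} is therefore
\[
\tfrac12(\ma\mb-\mb\ma)+O(s^3)=\tfrac{s^2}6(\sigma_1\sigma_2-\sigma_2\sigma_1)+O(s^3),
\]
which has exact order $s^2$.

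The antisymmetric part of the left side is a bounded multiple of the derivative of $\tilde g(I)$ under simultaneous conjugation of $\ma,\mb,\mc$ by rotations.
These matrices turn at twice the angle of rotation.
The Taylor terms of $\tilde g(I)$ of degree at most two in $(\ma,\mb,\mc)$ thus contain only the angular frequencies $0,\pm2,\pm4$.
Since $v$ is invariant under rotation by $2\pi/3$, only frequencies divisible by three occur.
These terms are therefore rotation invariant, and the antisymmetric part of the left side is $O(s^3)$.
This contradiction proves the claim.

Fix a small $s\ne0$, and then a small $\kappa$.
The field $F_{S,q^0}$ carries a nowhere vanishing field on the circle, and Proposition~\ref{prop:track} completes the proof.
\end{proof}

\section{Concluding remarks}

Diverging summands under ALS need not approach a steady configuration.
From six summands on, this failure occurs on open sets of targets and starting points, although every subproblem has a unique solution and the fitted tensors converge.
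Hence no theorem can assert convergence of the normalized summands for almost every target and almost every start in these formats.
As the rank grows, the possible motions approximate every smooth flow on a closed manifold.

We have not estimated the sizes of the open sets.
Each further cycle also multiplies the number of sweeps by a fixed factor, so the cycling may be hard to observe numerically.
Two questions are not answered here.
We do not know whether cycling on an open set of targets can occur with fewer than six summands.
We also do not know whether the features of Theorems~\ref{thm:cycle} and~\ref{thm:three} can be combined, so that the summands cycle on an open set of targets while the error tends to its infimum.

\begin{thebibliography}{99}
\raggedright\small

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp.~531--547.

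\bibitem{BH} M. Bena\"im and M. W. Hirsch, \emph{Asymptotic pseudotrajectories and chain recurrent flows, with applications}, J. Dynam. Differential Equations, 8 (1996), pp.~141--176.

\bibitem{BL} M. Bl\"aser and V. Lysikov, \emph{On degeneration of tensors and algebras}, arXiv:1606.04253, 2016.

\bibitem{dBR} C. de Boor and A. Ron, \emph{On multivariate polynomial interpolation}, Constr. Approx., 6 (1990), pp.~287--302.

\bibitem{LMM} R. de la Llave, J. M. Marco, and R. Moriy\'on, \emph{Canonical perturbation theory of Anosov systems and regularity results for the Livsic cohomology equation}, Ann. of Math., 123 (1986), pp.~537--611.

\bibitem{dSL} V. de Silva and L.-H. Lim, \emph{Tensor rank and the ill-posedness of the best low-rank approximation problem}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~1084--1127.

\bibitem{DJK} T. Do, A. Jentzen, and B. Kuckuck, \emph{Non-oscillation of gradient trajectories for definable potentials}, arXiv:2612.33902, 2026.

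\bibitem{EHK} M. Espig, W. Hackbusch, and A. Khachatryan, \emph{On the convergence of alternating least squares optimisation in tensor format representations}, arXiv:1506.00062, 2015.

\bibitem{Fen} N. Fenichel, \emph{Persistence and smoothness of invariant manifolds for flows}, Indiana Univ. Math. J., 21 (1971), pp.~193--226.

\bibitem{Gra} V. Grandjean, \emph{On the limit set at infinity of a gradient trajectory of a semialgebraic function}, J. Differential Equations, 233 (2007), pp.~22--41.

\bibitem{GH} J. Guckenheimer and P. Holmes, \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}, Springer, 1983.

\bibitem{HPS} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Math. 583, Springer, 1977.

\bibitem{HINW} N. Hu, M. A. Iwen, D. Needell, and R. Wang, \emph{Convergence of the alternating least squares algorithm for CP tensor decompositions}, arXiv:2505.14037, 2025.

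\bibitem{KDS} W. P. Krijnen, T. K. Dijkstra, and A. Stegeman, \emph{On the non-existence of optimal solutions and the occurrence of ``degeneracy'' in the Candecomp/Parafac model}, Psychometrika, 73 (2008), pp.~431--439.

\bibitem{McC} N. J. McClatchey, \emph{On convergence to essential singularities}, arXiv preprint, January 2018.

\bibitem{Mohl} M. J. Mohlenkamp, \emph{The dynamics of swamps in the canonical tensor approximation problem}, SIAM J. Appl. Dyn. Syst., 18 (2019), pp.~1293--1333.

\bibitem{MYB} M. J. Mohlenkamp, T. R. Young, and B. B\'ar\'any, \emph{Transient dynamics of block coordinate descent in a valley}, Int. J. Numer. Anal. Model., 17 (2020), pp.~557--591.

\bibitem{Paatero} P. Paatero, \emph{Construction and analysis of degenerate PARAFAC models}, J. Chemometrics, 14 (2000), pp.~285--299.

\bibitem{Powell} M. J. D. Powell, \emph{On search directions for minimization algorithms}, Math. Programming, 4 (1973), pp.~193--201.

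\bibitem{SdL} A. Stegeman and L. De Lathauwer, \emph{Are diverging CP components always nearly proportional?}, arXiv:1110.1988, 2011.

\bibitem{Tao} T. Tao, \emph{On the universality of potential well dynamics}, Dyn. Partial Differ. Equ., 14 (2017), pp.~219--238.

\bibitem{Usch12} A. Uschmajew, \emph{Local convergence of the alternating least squares algorithm for canonical tensor approximation}, SIAM J. Matrix Anal. Appl., 33 (2012), pp.~639--652.

\bibitem{Usch15} A. Uschmajew, \emph{A new convergence proof for the higher-order power method and generalizations}, Pac. J. Optim., 11 (2015), pp.~309--321.

\bibitem{WC} L. Wang and M. T. Chu, \emph{On the global convergence of the alternating least squares method for rank-one approximation to generic tensors}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~1058--1072.

\bibitem{Yang} Y. Yang, \emph{On global convergence of alternating least squares for tensor approximation}, Comput. Optim. Appl., 84 (2023), pp.~509--529.

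\end{thebibliography}
\end{document}
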